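# A Communication Advantage Linear in the Number of Senders from Dense Network Coding of a Relation

Claude

*Autonomous unpublished manuscript*

## Abstract

In quantum dense network coding, entangled senders use one qubit where two bits would otherwise be needed. We show that this exchange rate can grow linearly with the number of senders when the task is a relation, meaning that several outputs are correct. For every even $k\ge4$ we give a relation with independent uniform inputs that $k$ pairwise entangled senders solve with certainty using $q=O(\log k)$ qubits each. The receiver has no input and shares only randomness with the senders. To reach any fixed success probability, classical senders with unlimited entanglement need nearly $kq/2$ bits each on average, and unentangled quantum senders need at least as many qubits. Classical senders with arbitrary nonsignaling boxes need $\Omega(kq/\log k)$ bits. This last gap is optimal up to the logarithm, because such senders can simulate any network of $q$-qubit messages with $kq$ bits each. We also exhibit a product basis on $2k$ qubits whose measurement by $k$ separated parties, using simultaneous classical messages, requires $\Theta(k^2)$ qubits of shared entanglement at constant error.

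## 1 Introduction

When a sender and a receiver share entanglement, a qubit is worth exactly two bits. Superdense coding [1] converts one qubit into two bits, and teleportation [2] converts them back. Teleportation is unavailable in a multiaccess network (MN) whose senders are entangled only with one another, so in such a network a qubit could be worth more.

George and Doolittle [3] showed that it is worth at least two bits. Their dense network coding protocol computes certain group operations with half the communication of four competing networks: classical, entanglement-assisted classical, nonsignaling-assisted classical, and unassisted quantum. Adding senders widens their gap in success probability, but the ratio of message lengths remains two. The ratio is also two for their graph-state protocols [4], and it is at most two for the summation problems of Yao and Jafar [5]. This raises the question of how large an advantage that needs both entanglement and quantum communication can be.

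Much larger gaps are known against some of these competitors. Quantum messages can be exponentially shorter than unassisted classical messages [6, 7], and entanglement can save exponentially over unassisted quantum messages [8, 9]. Recent advantages that grow with the number of senders are measured against unentangled classical senders [10, 11]. Tavakoli [12] found an unbounded cost for simulating an entanglement-assisted link exactly, but that cost becomes bounded once a constant error is allowed. The difficult competitor is a classical network whose senders are themselves entangled. To our knowledge, no unbounded advantage over it was known at constant error when the receiver has no input.

In this work we prove an advantage of nearly $k/2$ for $k$ senders over the three physical competitors at once. Against nonsignaling-assisted senders we prove an advantage of order $k/\log k$ and show that it can never exceed $k$. Our task is a relation. For an error-free protocol without a promise this is unavoidable, since for total functions the ratio is at most two.

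The task consists of many hidden matching problems [7] that use one common matching, which is secret-shared among all senders. A quantum receiver first reconstructs the matching and then measures. Classical senders must measure before the matching is known, and any one of them can change it without the others noticing. We show that each classical message must therefore be long enough to account for the outcomes of all the problems.

## 2 Results

### 2.1 Multiaccess Networks and Relations

We use the networks of [3] with $k$ senders. Sender $i$ receives a classical input and sends one message of signaling dimension $d_i$. Its *length* is $\log d_i$, with logarithms in base two. The classes are:

- $\mathbf C$: classical messages.
- $\mathbf C^E$: classical messages obtained by measuring a $k$-partite state of arbitrary finite dimension.
- $\mathbf C^N$: classical messages produced by a nonsignaling box. For each $i$, the joint distribution of the other messages does not depend on input $i$.
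- $\mathbf Q$: quantum messages without shared entanglement.
- $\mathbf Q^E$: quantum messages with arbitrary entanglement among the senders.

Thus $\mathbf C\subseteq\mathbf C^E\subseteq\mathbf C^N$. In every class, all parties may share unlimited randomness. The receiver has no input and holds no part of the entangled state or box. A *relation* specifies the accepted outputs for each tuple of inputs. Success probabilities are averaged over independent uniform inputs.

### 2.2 Dense Network Coding of a Shared Hidden Matching

Let $N=2^\ell$ and $V=\{0,1\}\times\{0,1\}^\ell$. For $a,s\in\{0,1\}^\ell$, define the edge
$$e(a,s)=\{(0,a),\,(1,a\oplus s)\}.$$
For fixed $s$, these edges form a perfect matching of $V$. The $N$ matchings partition the $N^2$ edges between the two halves of $V$. For a string $y\in\{0,1\}^V$, let $y(e)$ be the parity of its two bits on $e$. An answer $(a,b)$ is *correct* for $(y,s)$ if $b=y(e(a,s))$.

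**Definition (Shared Hidden Matching).** Let $k\ge4$ be even and group the senders into pairs. Sender $i$ receives a share $s_i\in\{0,1\}^\ell$ and $r$ strings in $\{0,1\}^V$. Taking the bitwise XOR of corresponding strings of two partners gives $m=kr/2$ strings $y_1,\dots,y_m$. Put $s=s_1\oplus\dots\oplus s_k$. The relation SHM asks for a correct answer $(a_j,b_j)$ for each $(y_j,s)$.

The protocol below is dense network coding with diagonal unitaries. Its treatment of a single string appears in [9], where the matching is an input of the receiver.

> **Protocol 1: Dense Network Coding for SHM**
>
> **Inputs:** The shares and strings, and for each $j$ a state $(2N)^{-1/2}\sum_{v\in V}|v\rangle|v\rangle$ held by the pair responsible for $y_j$.
>
> **Protocol:**
> 1. For each of her strings $x$, a sender applies $|v\rangle\mapsto(-1)^{x(v)}|v\rangle$ to the corresponding register.
> 2. She sends her $r$ registers and her share.
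> 3. The receiver computes $s$. For each $j$, he erases the second register with CNOT gates and applies $|\beta,a\rangle\mapsto|\beta,a\oplus\beta s\rangle$ to the first.
> 4. He measures the last $\ell$ qubits of that register in the computational basis to get $a_j$, and its first qubit in the Hadamard basis to get $b_j$.

**Proposition 1.** Protocol 1 solves SHM with certainty using $q=r\ell+r+\ell$ qubits per sender.

*Proof.* After Step 3, the $j$th state is proportional to
$$\sum_a\Big((-1)^{y_j(0,a)}|0\rangle+(-1)^{y_j(1,a\oplus s)}|1\rangle\Big)|a\rangle .$$
Given $a$, the first qubit is the Hadamard basis vector labeled by $y_j(e(a,s))$, up to sign. ∎

### 2.3 Communication Advantage Linear in the Number of Senders

**Theorem 2 (Communication Advantage).** For every $\delta\in(0,1)$ there are constants $r$ and $K$ such that the following holds for all even $k\ge4$ and all integers $\ell\ge K\log k$, with $q=r\ell+r+\ell$.

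1. A network in $\mathbf C$, $\mathbf C^E$ or $\mathbf Q$ whose average message length is at most $(1-\delta)kq/2$ solves SHM with probability at most $\delta$.
2. A network in $\mathbf C^N$ whose average message length is at most $(1-\delta)kr/2$ solves SHM with probability at most $\delta$.

In terms of signaling dimension, Item 1 replaces the gap of $d$ against $d^2$ in [3] by $d$ against $d^{(1-\delta)k/2}$. For $\ell=\lceil K\log k\rceil$, Protocol 1 uses $O(\log k)$ qubits per sender, while all four competitors need $\Omega(k)$ bits or qubits per sender. The saving per sender is then exponential, and the saving in total communication is a factor $\Omega(k/\log k)$.

The XOR between partners serves only to defeat $\mathbf Q$. Without it, unentangled qubits alone outperform the assisted classical networks.

**Corollary 3.** Let $\delta\in(0,1)$.

1. For every $k\ge2$ there are $q$ and a relation that $\mathbf Q$ solves with certainty using $q$ qubits per sender, while $\mathbf C^E$ with average message length at most $(1-\delta)(k-1)q$ succeeds with probability at most $\delta$.
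2. For every positive integer $t$ there is a two-sender relation that $\mathbf Q$ solves with certainty at some unequal dimensions $(d_1,d_2)$, while $\mathbf C^N$ at dimensions $(d_1^t,d_2^t)$ succeeds with probability at most $\delta$.

### 2.4 Limits of the Communication Advantage

**Theorem 4 (Limits).**

1. For $k\ge2$, every network in $\mathbf Q^E$ with dimensions $d_1,\dots,d_k$ is simulated exactly by a network in $\mathbf C^N$ in which every dimension is $d_1\cdots d_k$.
2. SHM is solved with certainty in $\mathbf C^E$ with at most $(k/2+1)q$ bits per sender, and in $\mathbf C^N$ with $kr/2$ bits per sender.
3. A total function computed without error in $\mathbf Q^E$ with dimensions $d_i$ is computed without error in $\mathbf C$ with dimensions $d_i^2$.

By Item 1 and Theorem 2, the largest possible advantage over all four competitors lies between $\Omega(k/\log k)$ and $k$. Item 2 shows that the thresholds for $\mathbf C^E$ and $\mathbf C^N$ in Theorem 2 have the correct leading constants. Item 3 is Klauck's one-way argument [13], applied to each sender.

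### 2.5 Noise Robustness

For $0\le\eta<1/2$, let $\mathrm{SHM}_\eta$ accept any output with at most $\eta m$ wrong answers. Throughout, $\kappa=1-h(\eta)$, where $h$ is the binary entropy.

**Theorem 5 (Noise Robustness).** Theorem 2 holds for $\mathrm{SHM}_\eta$ with both length thresholds multiplied by $\kappa$, and with $r$ and $K$ depending on $\delta$ and $\eta$.

Suppose that the classical shares arrive intact and the $m$ encoded states arrive independently, each within trace distance $p<\eta$ of its ideal value. By Hoeffding's inequality, Protocol 1 then solves $\mathrm{SHM}_\eta$ with probability at least $1-e^{-2(\eta-p)^2m}$. Under these conditions the linear advantage survives any fixed noise level $p<1/2$.

### 2.6 Entanglement Cost of Localizing a Measurement

Secret-sharing a basis is also useful when the inputs are quantum. To *localize* a measurement [14, 15], each party measures her input together with her share $R_i$ of an entangled state. She then sends the classical outcome to a receiver. Shared randomness is free.

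Let $\mathsf H$ be the Hadamard gate. Consider the orthonormal product basis
$$\bigotimes_{i=1}^k\big(|s_i\rangle\otimes\mathsf H^{s}|z_i\rangle\big),\qquad s_i,z_i\in\{0,1\},\quad s=s_1\oplus\dots\oplus s_k,$$
in which each party holds two qubits.

**Theorem 6 (Quadratic Localization Cost).** Suppose that a localization strategy identifies a uniformly random state of this basis with probability at least $3/4$. Then every party sends at least $(k-3)/2$ bits. Whatever the message lengths, $\log\dim R_i\ge(k-11)/4$ for every $i$. Conversely, $2k+3$ bits and $2k+1$ entangled qubits per party suffice for certain success.

The total entanglement is thus quadratic in the number of input qubits. The two-party constant-error bounds of [16, 17], whose uncertainty-relation approach we use, are linear.

## 3 Discussion

The factor of two in dense network coding is not a limit on quantum multiaccess networks. For relations, one qubit can replace a number of bits proportional to the size of the network, however much entanglement the classical senders share. The quantum protocol needs only pairwise entanglement, diagonal encodings, and a Clifford decoder controlled by $s$.

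Our results leave three questions open. We do not know whether the logarithmic gap for $\mathbf C^N$ can be closed. We obtain no unbounded advantage for partial functions. Finally, our lower bounds cover the four competitors of [3], but not networks that prepare quantum messages from the outputs of a nonsignaling box.

## 4 Methods

This section states the three bounds behind Theorem 2. In each, $y=(y_1,\dots,y_m)$ and $s$ are uniform and independent, and $P$ is the probability that at most $\eta m$ answers are wrong. The proofs are in the appendices.

### 4.1 Isolating One Sender

Let $U$ be the message of one sender, with at most $2^c$ values. Let $M$ collect the other messages, with at most $2^L$ values. Because her share masks $s$, the message $M$ is produced without knowledge of the matching. Unless $M$ is very long, it says little about the required parities, so $U$ must supply one bit for each.

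**Lemma 7.** Suppose that $s$ is independent of $(y,M)$ and that the answers are a function of $(M,U)$. Then for every $\gamma>0$,
$$P\le 2^{\,c-(\kappa-\gamma)m}+\frac{2L/m+1}{\gamma\sqrt N}.$$

### 4.2 Limits on Entanglement Assistance

A nonsignaling box can fix the edges in advance and deliver only their parities. Our main technical result is that entanglement cannot do this. The isolated sender must supply nearly $\ell$ bits per answer, although the labels $a_j$ in Protocol 1 are independent of the inputs.

**Lemma 8.** Suppose that, given $y$, the message $M$ and a quantum system $R$ are in a state $\sum_\mu|\mu\rangle\langle\mu|\otimes\rho_\mu^y$ that does not depend on $s$, and that $\omega=\sum_\mu\rho^y_\mu$ does not depend on $y$. Let $U$ be the outcome of a POVM $\{G_u^s\}_u$ on $R$ that depends only on $s$. If the answers are a function of $(M,U)$, then for $0<\varepsilon\le1/2$,
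$$P\le 16\cdot2^{\frac{c}{(1-\varepsilon)\ell}-\kappa m}+40\,m^2(L+2)^2N^{-\varepsilon}.$$

The $m$ problems use the same matching, so they are not independent instances. We must rule out strategies that save bits by correlating the $m$ edges. We first reduce to states with sparse Fourier support by taking powers of the acceptance operator, an idea from work on quantum witnesses and advice [18, 19]. We then track that support, as in Zhandry's compressed oracle method [20]. The new step is a tree-counting argument, which shows that each answer obtained by interference costs the isolated sender nearly $\ell$ bits.

### 4.3 Limits on Unentangled Quantum Messages

Unentangled partners cannot direct the receiver to the same edge. For one Boolean instance this was shown in [9], and we need a version for many instances.

**Lemma 9.** For every $\gamma>0$, a network in $\mathbf Q$ with total message length $L$ solves $\mathrm{SHM}_\eta$ with probability
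$$P\le 2^{-(\kappa-\gamma)m}+\frac{2L/m+1}{\gamma\sqrt N}.$$

## Appendix A: Preliminaries

In every lower bound we fix the shared randomness, and the private randomness of a classical receiver, to their best values. We use that at most $2^{h(\eta)m}$ binary strings of length $m$ have weight at most $\eta m$.

The first lemma is an entropic form of the level-two inequalities used in [21, 22].

**Lemma 10.** Let $\rho_{YB}=\sum_y\nu(y)|y\rangle\langle y|\otimes\rho^y$, where $y\in\{0,1\}^V$. Put $\hat\rho_e=\sum_y\nu(y)(-1)^{y(e)}\rho^y$. Summing over the $N^2$ edges,
$$\Big(\sum_e\|\hat\rho_e\|_1^2\Big)^{1/2}\le 2N-H(Y|B)+\tfrac12 .$$

*Proof.* Choose numbers $\beta_e\ge0$ with $\sum_e\beta_e^2=1$, and Hermitian unitaries $O_e$, so that the left side equals $\sum_e\beta_e\operatorname{Tr}[O_e\hat\rho_e]$. Set
$$T_y=\sum_e\beta_e(-1)^{y(e)}O_e,\qquad T=\sum_y|y\rangle\langle y|\otimes T_y .$$
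The left side is then $\operatorname{Tr}[\rho T]$. Let $\sigma=2^{-2N}I_Y\otimes\rho_B$. Measuring in an eigenbasis of $T$, and using data processing and the Gibbs variational inequality, gives
$$\operatorname{Tr}[\rho T]\le D(\rho\|\sigma)+\log\operatorname{Tr}[\sigma2^T]\le 2N-H(Y|B)+\log\big\|\mathbb E_y2^{T_y}\big\|,$$
where the expectation is uniform.

Expand $2^{T_y}$ as a power series. Every product of the signs $(-1)^{y(e)}$ has expectation $0$ or $1$, and every product of the $O_e$ has norm one. Hence
$$\big\|\mathbb E_y2^{T_y}\big\|\le\mathbb E\exp(t\,\zeta^{\mathsf T}\beta\zeta'),$$
where $t=\ln2$, $\beta$ is viewed as an $N\times N$ matrix, and $\zeta,\zeta'$ are independent uniform sign vectors.

Since $\cosh x\le e^{x^2/2}$, replacing $\zeta'$ and then $\zeta$ by standard Gaussian vectors can only increase this expectation. If $\alpha_n$ are the singular values of $\beta$, the Gaussian expectation is
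$$\prod_n(1-t^2\alpha_n^2)^{-1/2}\le(1-t^2)^{-1/2}<\sqrt2 .\qquad∎$$

**Lemma 11.** Let $\xi_1,\dots,\xi_m\in\{\pm1\}$ be adapted to a filtration $(\mathcal F_j)$. Let $B_j\ge|\mathbb E[\xi_j|\mathcal F_{j-1}]|$ be $\mathcal F_{j-1}$-measurable. Then
$$\Pr\Big[\#\{j:\xi_j=-1\}\le\eta m\ \text{ and }\ \sum_jB_j\le\gamma m/2\Big]\le2^{-(\kappa-\gamma)m}.$$

*Proof.* For a fixed sign pattern $\xi^*$, iterated conditioning gives
$$\mathbb E\prod_j\frac{2\cdot\mathbf 1[\xi_j=\xi_j^*]}{1+B_j}\le1 .$$
If $\sum_jB_j\le\gamma m/2$, then $\prod_j(1+B_j)\le e^{\gamma m/2}\le2^{\gamma m}$. Each pattern therefore contributes at most $2^{-(1-\gamma)m}$ to the probability. Sum over the admissible patterns. ∎

## Appendix B: Bounds for Nonsignaling and Unassisted Quantum Networks

**Proof of Lemma 7.** Let $\mathcal F_j$ be generated by $s$, $M$ and $y_1,\dots,y_j$. Define
$$\mu_{j,e}=\mathbb E\big[(-1)^{y_j(e)}\,\big|\,M,y_{<j}\big],\qquad B_j=\max_a|\mu_{j,e(a,s)}| .$$
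The matchings partition the edges, and $s$ is independent of $(y,M)$. Cauchy–Schwarz over $s$, followed by Lemma 10 for each conditional distribution of $y_j$ with trivial $B$, gives
$$\mathbb EB_j\le\frac1{\sqrt N}\,\mathbb E\Big(\sum_e\mu_{j,e}^2\Big)^{1/2}\le\frac{I(y_j;M|y_{<j})+1/2}{\sqrt N}.$$
By the chain rule, $\sum_j\mathbb EB_j\le(L+m/2)/\sqrt N$. Markov's inequality yields
$$\Pr\Big[\sum_jB_j>\gamma m/2\Big]\le\frac{2L/m+1}{\gamma\sqrt N}.\tag{1}$$

Fix a value $u$, without conditioning on $U=u$, and consider the answers that the receiver would give on $(M,u)$. They are $\mathcal F_0$-measurable. Let $\xi_j=1$ if the $j$th of them is correct, and $\xi_j=-1$ otherwise. Lemma 11 applies with the variables $B_j$ above, which do not depend on $u$. A union bound over $u$, together with (1), completes the proof. ∎

**Proof of Lemma 9.** Let $\xi_j=\pm1$ record whether the $j$th answer is correct, and put $B_j=|\mathbb E[\xi_j|\xi_{<j}]|$. Then $\mathbb EB_j=\mathbb E[\xi_j\,g(\xi_{<j})]$ for some sign-valued function $g$.

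Write $y_j=x\oplus x'$, where $x$ and $x'$ belong to two partners. Let $W$ consist of the first partner's share and her strings for problems before $j$. Define $W'$ likewise for the second partner. Condition on $W$, $W'$ and the inputs of all other senders. This fixes $s$ and $y_{<j}$, so $g(\xi_{<j})$ becomes a function of the receiver's output.

After averaging over the partners' later strings, the receiver's state is $\rho^x\otimes\sigma^{x'}\otimes\tau$. The family $\rho^x$ depends only on $W$, and $\sigma^{x'}$ depends only on $W'$. The conditional expectation of $\xi_jg$ is
$$\sum_a\operatorname{Tr}\big[\Gamma_a(\hat\rho_{e(a,s)}\otimes\hat\sigma_{e(a,s)}\otimes\tau)\big]\le\sum_a\|\hat\rho_{e(a,s)}\|_1\|\hat\sigma_{e(a,s)}\|_1 .$$
Here $\Gamma_a$ is a signed sum of the receiver's POVM elements with $a_j=a$, so $\|\Gamma_a\|\le1$.

Since there is a third sender, $s$ is uniform given $(W,W')$. Averaging over it gives $N^{-1}\sum_e\|\hat\rho_e\|_1\|\hat\sigma_e\|_1$. Let $I_j$ be the mutual information between $x$ and the first partner's message given $W$, and define $I_j'$ likewise. Cauchy–Schwarz, Lemma 10 and the independence of $W$ and $W'$ give
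$$\mathbb EB_j\le(I_j+\tfrac12)(I'_j+\tfrac12)/N .$$
As $\mathbb EB_j\le1$, it is also at most the square root of this bound, and hence at most $(I_j+I'_j+1)/(2\sqrt N)$.

The chain rule and Holevo's bound, applied to each sender, give $\sum_j(I_j+I'_j)\le L$. So (1) holds again, and Lemma 11 completes the proof. ∎

## Appendix C: Bound for Entanglement-Assisted Classical Networks

We prove Lemma 8. Let $D$ be the least even integer with $D\ge\max\{L,2\}$, so that $D\le L+2$. Put
$$\lambda=4\cdot2^{\frac{c}{(1-\varepsilon)\ell}-\kappa m}+10\,m^2D^2N^{-\varepsilon}.$$
It suffices to show that $P\le4\lambda$.

For each value $\mu$ of $M$, define the acceptance operator
$$A_\mu(y)=\mathbb E_s\sum_uG^s_u\;\mathbf 1[\text{the answers on }(\mu,u)\text{ are accepted for }(y,s)].$$
Then $0\le A_\mu(y)\le I$ and $P=\mathbb E_y\sum_\mu\operatorname{Tr}[\rho^y_\mu A_\mu(y)]$.

We let $A_\mu$ act by pointwise multiplication on functions $\Psi(y)$ with values in $R$, with inner product $\mathbb E_y\langle\Phi(y),\Psi(y)\rangle$. Such a function has a Fourier expansion
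$$\Psi(y)=\sum_\chi(-1)^{\sum_j\sum_{v\in\chi_j}y_j(v)}\,\psi_\chi,\qquad\chi=(\chi_1,\dots,\chi_m),\quad\chi_j\subseteq V .$$
Call $\Psi$ *sparse* if $\psi_\chi=0$ whenever some $|\chi_j|$ exceeds $D$.

### C.1 Sparse States Are Rarely Accepted

**Lemma 12.** For every $\mu$ and every sparse $\Psi$, we have $\langle\Psi,A_\mu\Psi\rangle\le\lambda\|\Psi\|^2$.

*Proof.* Assume $\|\Psi\|=1$. Define
$$\nu(\chi)=\|\psi_\chi\|^2,\qquad\phi_{s,u,\chi}=(G^s_u)^{1/2}\psi_\chi,\qquad p(s,u,\chi)=\|\phi_{s,u,\chi}\|^2/N .$$
Then $p$ is a probability distribution in which $s$ is uniform and independent of $\chi\sim\nu$. Also $p(s,u,\chi)\le\nu(\chi)/N$. We consider only $\chi$ in the support of $\nu$.

Each pair $(s,u)$ determines edges $e_j=e(a_j,s)$ through the receiver's answers. Set
$$\tau=\frac{N^{\varepsilon-1}}{2m},\qquad w=\Big\lceil\frac{c}{(1-\varepsilon)\ell}\Big\rceil .$$
Given a prefix $\chi_{<j}$, call a vertex $v$ *heavy at $j$* if $\nu(v\in\chi_j\mid\chi_{<j})\ge\tau$, and *light at $j$* otherwise. By sparsity, at most $D/\tau$ vertices are heavy. Call $j$ a *hit* of $(s,u,\chi)$ if $\chi_j$ contains an endpoint of $e_j$ that is light at $j$.

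Call a triple $(s,u,\chi)$ *good* if both of the following hold, and *bad* otherwise.

- **(G1)** For every $j$ and every $v\in\chi_j$, the partner of $v$ in matching $s$ is light at $j$ and lies outside $\chi_j$.
- **(G2)** There are at most $w$ hits.

*Step 1: bad triples have small probability.* For fixed $\chi$, the partner of any vertex is uniform on $N$ vertices. So (G1) fails with probability at most
$$\frac{mD\,(D+D/\tau)}{N}\le4m^2D^2N^{-\varepsilon}.$$

Now fix $(s,u)$ and draw $\chi$ from $\nu$. Whether $j$ is a hit depends only on $\chi_{\le j}$, and it has probability at most $2\tau$ given $\chi_{<j}$. More than $w$ hits therefore occur with probability at most $\binom m{w+1}(2\tau)^{w+1}$. Using $p\le\nu/N$ and summing over $s$ and $u$, we find that (G2) fails with probability at most
$$2^c(2m\tau)^{w+1}\le N^{-(1-\varepsilon)}\le N^{-\varepsilon}.$$
Hence $p(\mathrm{bad})\le5m^2D^2N^{-\varepsilon}$.

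*Step 2: each cube contains few good elements.* Fix $(s,u)$. The toggles $\chi_j\mapsto\chi_j\triangle e_j$ partition all tuples $\chi$ into *cubes* of size $2^m$. Within one cube, arrange the good tuples by their prefixes into a binary tree.

Suppose that two good tuples $\chi,\chi'$ in the cube first differ at $j$, so that $\chi'_j=\chi_j\triangle e_j$. By (G1), neither set contains both endpoints of $e_j$. Each must then contain exactly one, say $v\in\chi_j$ and $v'\in\chi'_j$. The two tuples have the same prefix, so they have the same light vertices at $j$. Condition (G1) for $\chi'$ says that $v$ is light. Thus $j$ is a hit of $\chi$.

Every branching on the path to a leaf is therefore a hit of that leaf. By (G2), each path has at most $w$ branchings. The cube consequently contains at most $2^w$ good tuples.

*Step 3: acceptance requires interference across a cube.* Write $(G^s_u)^{1/2}\Psi=\Phi^{\rm good}_{s,u}+\Phi^{\rm bad}_{s,u}$ by splitting its Fourier coefficients $\phi_{s,u,\chi}$ into good and bad ones. For $b\in\{0,1\}^m$, let $\Pi_b$ be multiplication by
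$$\mathbf 1[y_j(e_j)=b_j\text{ for all }j]=\prod_j\frac{1+(-1)^{b_j+y_j(e_j)}}2 .$$
In the Fourier basis, $\Pi_b$ acts on each cube as a rank-one projection with entries $\pm2^{-m}$, tensored with the identity on $R$. By Step 2 and Cauchy–Schwarz,
$$\|\Pi_b\Phi^{\rm good}_{s,u}\|^2=\sum_{\text{cubes}}2^{-m}\Big\|\sum_{\chi\text{ good in the cube}}\pm\phi_{s,u,\chi}\Big\|^2\le2^{w-m}\|\Phi^{\rm good}_{s,u}\|^2 .$$

The acceptance indicator for $(s,u)$ is a projection $\Pi_{s,u}$. It is a sum of at most $2^{h(\eta)m}$ of the mutually orthogonal projections $\Pi_b$. Therefore
$$\langle\Psi,A_\mu\Psi\rangle=\mathbb E_s\sum_u\big\|\Pi_{s,u}(\Phi^{\rm good}_{s,u}+\Phi^{\rm bad}_{s,u})\big\|^2\le2\cdot2^{w-\kappa m}+2\,p(\mathrm{bad})\le\lambda .\qquad∎$$

### C.2 Reduction to Sparse States

Acceptance depends on each string only through the parity of one edge. So $A_\mu$ has Fourier support on tuples with $|\chi_j|\le2$ for all $j$.

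Let $\psi\in R$ be a unit vector, viewed as a constant function, and put $\Psi_n=A_\mu^n\psi$. Then $\Psi_n$ is sparse for $n\le D/2$. For $n<D/2$, Cauchy–Schwarz for the positive operator $A_\mu$ and Lemma 12 give
$$\|\Psi_{n+1}\|^2=\langle\Psi_{n+1},A_\mu\Psi_n\rangle\le\lambda\|\Psi_{n+1}\|\,\|\Psi_n\| .$$
Hence $\|\Psi_{D/2}\|^2\le\lambda^D$. Averaging over the spectral decomposition of $\omega$ yields
$$\mathbb E_y\operatorname{Tr}[\omega A_\mu(y)^D]\le\lambda^D .$$

For $x\ge0$ and $\theta>0$ we have $x\le\theta+\theta^{1-D}x^D$. Apply this to $A_\mu(y)$ with $\theta=2\lambda$. Since $\rho^y_\mu\le\omega$ and $\sum_\mu\operatorname{Tr}\rho_\mu^y=1$,
$$P\le\theta+\theta^{1-D}\sum_\mu\mathbb E_y\operatorname{Tr}[\omega A_\mu(y)^D]\le2\lambda\,(1+2^{L-D})\le4\lambda .$$
This proves Lemma 8. ∎

## Appendix D: The Communication Advantage

**Proof of Theorems 2 and 5.** Theorem 2 is the case $\eta=0$, $\kappa=1$. Put $\varepsilon=\delta/4$. Choose an integer $r\ge4/\delta$ with $16\cdot2^{-\varepsilon\kappa r}\le\delta/2$, and take $K\ge12/\varepsilon$. Then
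$$\ell\ge K,\qquad k\le2^{\varepsilon\ell/12},\qquad r\le m\le kr,\qquad q\le(1+\delta/2)r\ell .$$
Let sender $i$ have the shortest message, of length $c$, and let $L$ be the total length. In Item 1, the assumed average length gives $c\le(1-2\varepsilon)\kappa m\ell$ and $L\le km\ell$.

*The classes $\mathbf C\subseteq\mathbf C^E$.* Fix the strings of sender $i$ and the shares of all other senders. Then $y$ and $s$ remain uniform and independent, and her measurement depends only on $s$. Let $R$ be her part of the entangled state. The joint state of $R$ and the other messages does not depend on $s$, and the marginal on $R$ does not depend on any input. Lemma 8 therefore applies for each fixing, and gives
$$P\le16\cdot2^{-\varepsilon\kappa m}+160\,r^4k^6\ell^2\,2^{-\varepsilon\ell}\le\frac\delta2+160\,r^4\ell^2\,2^{-\varepsilon\ell/2}.$$

*The class $\mathbf Q$.* Lemma 9 with $\gamma=\kappa/2$ gives
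$$P\le2^{-\kappa m/2}+\frac{2(2k\ell+1)}{\kappa\,2^{\ell/2}}.$$

*The class $\mathbf C^N$.* Here $c\le(1-\delta)\kappa m$ and $L\le km$. The distribution of the other messages does not depend on $s_i$, so $s$ is independent of $(y,M)$. Lemma 7 with $\gamma=\delta\kappa/2$ gives
$$P\le2^{-\delta\kappa m/2}+\frac{2(2k+1)}{\delta\kappa\,2^{\ell/2}}.$$

In all three bounds the first term is at most $\delta/2$. Since $k\le2^{\varepsilon\ell/12}$, the second term tends to zero as $\ell$ grows, uniformly in $k$. Enlarging $K$ makes it at most $\delta/2$. ∎

**Proof of Corollary 3.** For Item 1, give each sender a share and $r$ strings, and require a correct answer for every string. A sender transmits her share and the states $(2N)^{-1/2}\sum_v(-1)^{x(v)}|v\rangle$. The receiver measures as in Protocol 1, so $q=r\ell+r+\ell$ qubits suffice.

For the lower bound, keep only the $m=(k-1)r$ strings of the senders other than $i$. With $r$ and $\ell$ as above, we again have $r\le m\le kr$, $c\le(1-2\varepsilon)m\ell$ and $L\le km\ell$. The calculation for $\mathbf C^E$ applies unchanged.

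For Item 2, give $m=4t\ell$ strings to Sender 1 and $s$ to Sender 2. Quantum messages of lengths $m(\ell+1)$ and $\ell$ suffice. Apply Lemma 7 with $\eta=0$, $c=t\ell$, $L=tm(\ell+1)$ and $\gamma=1/4$. The classical success probability is at most
$$2^{-m/2}+4\big(2t(\ell+1)+1\big)2^{-\ell/2},$$
which tends to zero as $\ell$ grows. ∎

## Appendix E: Limits of the Communication Advantage

**Proof of Theorem 4.**

*Item 1.* The Frenkel–Weiner theorem [23, Theorem 3] states that a classical channel obtained by preparing and measuring a $d$-dimensional quantum system is a convex combination of channels that use a $d$-valued classical message. Apply it with $d=d_1\cdots d_k$, treating all inputs as one. Shared randomness selects a term of the convex combination, and with it a message $z\in\mathbb Z_d$ that depends on all inputs.

Let the box output $k$ uniform elements of $\mathbb Z_d$, conditioned on their sum being $z$. Any $k-1$ of them are uniform, so the box is nonsignaling. The receiver adds them and decodes $z$.

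*Item 2.* In $\mathbf C^N$, set every $a_j=0$ and share the $m$ parities additively, as in Item 1.

In $\mathbf C^E$, use for each $j$ the state proportional to
$$\sum_{\beta\in\{0,1\}}\ \sum_{\alpha_1,\dots,\alpha_k\in\{0,1\}^\ell}|v\rangle|v\rangle\bigotimes_{i=1}^k|\beta,\alpha_i\rangle,\qquad v=(\beta,\alpha_1\oplus\dots\oplus\alpha_k).$$
Sender $i$ holds $|\beta,\alpha_i\rangle$, and the two partners responsible for $y_j$ each hold a copy of $v$. The partners apply their phases and measure these copies in the Hadamard basis, with outcomes $\zeta$ and $\zeta'$. Every sender replaces $\alpha_i$ by $\alpha_i\oplus\beta s_i$ and measures the result. She also measures $\beta$ in the Hadamard basis, with outcome $o_i$.

Let $a$ be the XOR of the $k$ measured $\ell$-bit strings. Only the branches $v=(0,a)$ and $v=(1,a\oplus s)$ are consistent with those strings. Their amplitudes cancel unless
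$$y_j(e(a,s))=o_1\oplus\dots\oplus o_k\oplus(\zeta\oplus\zeta')\cdot(1,s).$$
The outcomes and shares thus determine a correct answer. Sending them takes $m(\ell+1)+q\le(k/2+1)q$ bits per sender.

*Item 3.* Call two inputs of sender $i$ equivalent if they give the same function value for all inputs of the others. Choose one representative $x$ from each class. Let $\omega^x$ be the joint state of her message and the other senders' initial systems $R$.

For distinct representatives, some choice of the other inputs distinguishes these states perfectly. Their support projections $\Pi_x$ are therefore orthogonal. The states have a common marginal $\omega_R$, and averaging over the $d_i^2$ Weyl operators shows that $\omega^x\le d_i\,I\otimes\omega_R$. The number of classes is thus
$$\sum_x\operatorname{Tr}[\Pi_x\omega^x]\le d_i\operatorname{Tr}[I\otimes\omega_R]=d_i^2 .$$
Each sender sends the class of her input. Replacing the inputs by their representatives one at a time shows that the classes determine the function value. ∎

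## Appendix F: Entanglement Cost of Localization

**Proof of Theorem 6.** Suppose that party $i$ has $n$ possible outcomes, and fix the bits $s_j$ for $j\ne i$. The other parties' outcomes $\mu$ then arise from a POVM $\{F_\mu\}$ on their $k-1$ remaining input qubits. This POVM does not depend on $s$, which is still uniform.

Given $\mu$, the receiver's guess for $(z_j)_{j\ne i}$ lies in a set of size at most $n$. Let $P_\mu$ and $P'_\mu$ project onto that set in the computational and Hadamard bases. Then
$$\|P_\mu+P'_\mu\|\le1+\|P_\mu P'_\mu\|\le1+n\,2^{-(k-1)/2}.$$
The first inequality holds for any two projections, and the second bounds the operator norm by the Hilbert–Schmidt norm. The success probability is therefore at most
$$2^{-k}\sum_\mu\operatorname{Tr}[F_\mu(P_\mu+P'_\mu)]\le\tfrac12\big(1+n\,2^{-(k-1)/2}\big).$$
Success probability $3/4$ requires $\log n\ge(k-3)/2$.

For the entanglement bound, fix everything except the POVM of party $i$. The success probability is linear in this POVM, so it is maximized at an extreme point. The nonzero elements of an extreme POVM are linearly independent, so there are at most $(4\dim R_i)^2$ of them. The bound on $n$ now gives $\log\dim R_i\ge(k-11)/4$.

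For achievability, all parties teleport their second qubits to party 1. For $i=1,\dots,k-1$, party $i$ applies $\mathsf H^{s_i}$ to all $k$ qubits and teleports them to party $i+1$. Party $k$ applies $\mathsf H^{s_k}$ to all of them and measures in the computational basis. No teleportation corrections are applied, so all parties can act simultaneously.

Hadamard gates map Pauli operators to Pauli operators. The receiver can therefore recover every $z_j$ from the bits $s_i$, the teleportation outcomes and the final measurement. Each party holds at most $2k+1$ entangled qubits and sends at most $2k+3$ bits. ∎
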